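# Algebraic Degree of Closed-Loop Min–Max MPC and the Worst-Case Size of Its Exact QCQP Formulations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-loop min–max model predictive control (MPC) with quadratic costs is a quadratically constrained quadratic program (QCQP) on a scenario tree. We ask whether this QCQP can be replaced, without approximation, by a much smaller one or by finitely many small ones. In the worst case it cannot. We exhibit an unconstrained plant with two states, one input and two vertices whose value and feedback law have, on a fixed box and for every horizon $N$, algebraic degree exactly $2^{2^N-1}$ and the full symmetric Galois group. For $N\ge2$, every finite procedure that computes either of them exactly by arithmetic, comparisons, radicals and QCQP calls must make a call with at least $0.63\,(2^N-1)$ continuous variables, even if nonconvex and mixed-integer calls are allowed. The condensed scenario tree QCQP has $2^N$ variables. With $n_u$ inputs, at least two states and at least $n_u+1$ vertices, the corresponding size is of order $(n_u+1)^N$ for almost every plant in a nonempty open set. An exponential lower bound also holds for a plant with purely additive disturbances.**

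***Index Terms*—Algebraic degree, convex programming, decomposition, Galois theory, model predictive control (MPC), robustness.**

## I. Introduction

Model predictive control (MPC) computes each input by solving an optimization problem, and the form of that problem decides which algorithms are available. For a known linear system with quadratic costs it is a quadratic program (QP). Active set methods then terminate finitely, and the feedback law is piecewise affine [1]. In min–max MPC, which goes back to Witsenhausen [2], several variants keep this structure. The open-loop problem with additive disturbances and quadratic costs has a piecewise affine solution [3]. The closed-loop problem of Scokaert and Mayne [4] is a linear program when the costs are piecewise affine [5], [6]. That program grows exponentially with the horizon, but it can be solved exactly by a finite sequence of low-complexity linear programs [7].

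For the closed-loop problem with quadratic costs and polytopic uncertainty, Diehl [8] gave an exact formulation as a convex quadratically constrained quadratic program (QCQP) on the scenario tree. An algorithm that reaches any prescribed accuracy is proposed in [9]. To our knowledge, it has not been asked whether an *exact* solution needs a QCQP as large as the tree.

We approach this question through algebraic degree. Nie and Ranestad [10] determined the degree of a QCQP with generic coefficients. Fawzi and Safey El Din [11] used degrees to bound the size of semidefinite formulations, and proved their bound tight for random instances. Galois groups were used to exclude exact algorithms by Bajaj [12] and, in models with root extraction of bounded degree, by Bannister *et al.* [13]. The genericity results do not give the degree of min–max MPC, because one plant supplies a fixed number of parameters for an unbounded number of constraints.

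In this note, we determine the degree and the Galois group for all horizons, for one explicit plant and for almost all plants in an open set. On these plants the optimal controller makes exponentially many scenarios equally costly. Modulo 3, the resulting equations become a chain of quadratic maps with one link per scenario. The way a short tree generates a long chain is the halving device of Savitch [14] and of Davenport and Heintz [15]. It follows that, with $n_u$ inputs and $n_u+1$ vertices, the number of variables in [8] is optimal up to a constant factor in the worst case, even among finite decomposition methods. All our lower bounds concern exact solution.

## II. Min–Max MPC and the Condensed QCQP

We consider systems $x^+=f(x,u)$ with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. In each step, $f$ is an unknown member of the convex hull of the maps
$$f^\nu(x,u)=A_\nu x+B_\nu u+c_\nu,\qquad \nu=1,\dots,n_f .$$
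The stage and terminal costs are $L(x,u)=x^TQx+u^TRu$ and $V_N(x)=x^TQ_Nx$. A *plant* is the vector $\theta\in\mathbb R^d$ of the free entries of these data, with $Q,R,Q_N$ positive definite. We impose no state or input constraints, so our worst-case lower bounds also cover the constrained class of [8]. Subscripts on $x$ denote components, and $|\cdot|$ is the Euclidean norm.

By [8, Lemma 4.1], the cost-to-go functions are convex and satisfy
$$V_k(x)=\min_u\ L(x,u)+\max_\nu V_{k+1}(f^\nu(x,u)).\tag{1}$$
The minimizer is unique since $R\succ0$. For $k=0$ it is the MPC law, denoted by $u^*(x)$.

The scenario tree has one input vector at each parent node and one scenario for each leaf. Collect the inputs in $U$ and eliminate the states. The total cost of scenario $s$ is then a quadratic polynomial $J_s(x,U)$, and the formulation of [8, Theorem 4.2] condenses to
$$V_0(x)=\min_{U,v}\ v\quad\text{subject to}\quad J_s(x,U)\le v\quad\forall s.\tag{2}$$

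Throughout, we write
$$b=n_u+1,\qquad M=b^N,\qquad D=2^{M-1},$$
and assume $n_x\ge2$ and $n_f\ge b$. The *principal tree* is the subtree that uses only the vertices $\nu\le b$. It has $M$ leaves and carries $n_u(1+b+\dots+b^{N-1})=M-1$ scalar inputs. If $n_f=b$, it is the whole tree, and (2) has $M$ variables and $M$ constraints.

## III. Plants With Many Worst-Case Scenarios

Start at $x$ and generate the states of the principal tree with the minimizers of (1). We call $x$ *balanced* if, at every parent node, all $\nu\le b$ attain the maximum in (1). Summing along the scenarios, we see that the inputs $U\in\mathbb R^{M-1}$ generated from a balanced state satisfy
$$J_1(x,U)=\dots=J_M(x,U)=V_0(x).\tag{3}$$

Let us first regard the plant
$$f^1(x,u)=\begin{bmatrix}x_1/10\\3u+1\end{bmatrix},\quad f^2(x,u)=\begin{bmatrix}u-3\\x_2/10\end{bmatrix},\quad L=3|x|^2+3u^2,\quad V_N=|x|^2\tag{4}$$
on the box $\mathsf X=[-4,4]^2$. Write $V_k=q_k|x|^2+W_k$, with $q_N=1$ and $q_k=3$ for $k<N$. We show by backward induction that $W_k$ is $0.3$-Lipschitz on $\mathsf X$ in the $1$-norm, starting from $W_N=0$.

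Let $x\in\mathsf X$ and $u\in[0,2/3]$, and put $\psi_\nu=3u^2+V_{k+1}(f^\nu(x,u))$. Both successors lie in $[-3,3]^2$. As a function of $u$, $\psi_1$ has slope at least $6-0.9>0$, while $\psi_2$ has slope at most $4-14/3+0.3<0$. Since $\|f^1-f^2\|_1\le4.8+2u$, the values of $W_{k+1}$ at the two successors differ by less than 2. On the other hand,
$$|f^1|^2-|f^2|^2=8u^2+12u-8+(x_1^2-x_2^2)/100$$
is below $-7$ at $u=0$ and above $3$ at $u=2/3$. Hence $\psi_1$ and $\psi_2$ cross in $(0,2/3)$. The crossing is a local minimizer of their maximum, and by convexity a global one.

It follows that $W_k=\min_{0\le u\le2/3}\max_\nu\psi_\nu$ on $\mathsf X$. Its Lipschitz constant is at most $(2\cdot3\cdot0.4+0.3)/10<0.3$. This closes the induction and proves our first lemma.

*Lemma 3.1 (An explicit balanced plant):* For plant (4), every $x\in[-4,4]^2$ is balanced for every $N$. On this box the minimizers in (1) lie in $(0,2/3)$, and the $V_k$ have a Lipschitz constant independent of $k$ and $N$.

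To obtain an open set of balanced plants in any dimension, we take reference data $\hat\theta$ with $\hat Q=\hat Q_N=I$, $\hat R=0$, and $\hat A_\nu=-\hat B_\nu K$ for a common gain $K$. We require
$$|\hat c_\nu|=1\ \ (\nu\le b),\qquad|\hat c_\nu|<1\ \ (\nu>b),\qquad0\in\operatorname{int}\operatorname{conv}\{\hat B_\nu^T\hat c_\nu:\nu\le b\}.\tag{5}$$
Such data always exist. Choose the $\hat c_\nu$ in convex position, and let $\hat B_\nu=\hat c_\nu g_\nu^T$ for $\nu\le b$, where the $g_\nu$ are the vertices of a simplex around the origin. Another example is any system with a known invertible input matrix whose additive disturbances range over a simplex that is inscribed in the unit sphere and has the origin in its interior.

Put $\varphi_\nu(w)=|\hat B_\nu w+\hat c_\nu|^2$. By (5), any $n_u$ of the first $b$ gradients at $w=0$ are linearly independent. There are thus $\sigma,r>0$ and unit vectors $d_1,\dots,d_b$ such that, for $|w|\le r$:

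1. $\max_{\nu\le b}\varphi_\nu(w)\ge1+\sigma|w|$;
2. $\varphi_\nu(w)\le2$ for all $\nu$, and $\varphi_\nu(w)\le1-\sigma$ for $\nu>b$;
3. $\nabla\varphi_\nu(w)^Td_\mu\le-\sigma$ for distinct $\mu,\nu\le b$.

Let $\mathsf X=\{|x|\le2\}$, and let $\theta$ be a plant within a small distance $\eta$ of $\hat\theta$. Suppose that $V_{k+1}-|x|^2$ is $\delta$-Lipschitz on $\mathsf X$, with $\delta\le1$. For $x\in\mathsf X$ and $|w|\le r$, set
$$\psi_\nu(x,w)=L(x,Kx+w)-|x|^2+V_{k+1}(f^\nu(x,Kx+w))-V_{k+1}(0).$$
The successors lie in $\mathsf X$ by item 2. There is a constant $C$, depending only on $\hat\theta$, $K$ and $r$, such that $\psi_\nu-\varphi_\nu$ is bounded by $C(\delta+\eta)$, is $C(\delta+\eta)$-Lipschitz in $w$, and is $C\eta$-Lipschitz in $x$. Enlarging $C$, we may assume that $V_N-|x|^2$ is $C\eta$-Lipschitz on $\mathsf X$. We fix $\delta$ and $\eta$ so small that
$$C\eta\le\delta,\qquad2C(\delta+\eta)<\sigma\min\{1,r\}.$$

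By item 1, the minimum of $\max_\nu\psi_\nu$ over $|w|\le r$ is attained in the interior, so it is global by convexity. By items 1 and 2, no $\nu>b$ is active there. If some $\mu\le b$ were inactive, item 3 would make $d_\mu$ a descent direction. Thus all $\nu\le b$ are active. Finally,
$$V_k(x)-|x|^2=V_{k+1}(0)+\min_{|w|\le r}\max_\nu\psi_\nu(x,w)$$
is $C\eta$-Lipschitz, so the induction continues. We have shown the following.

*Lemma 3.2 (An open set of balanced plants):* For all plants sufficiently close to reference data $\hat\theta$ as above, every state with $|x|\le2$ is balanced for every $N$.

We denote this nonempty open set of plants by $\Omega$.

## IV. Degree and Galois Group of the Solution

We now analyze the equations (3). We use two classical facts about Galois groups, regarded as permutation groups on the roots.

- *Specialization* [16, Ch. VII, §2]. Let $G$ be a monic polynomial over an integrally closed domain. Suppose that its reduction modulo a prime ideal is irreducible and separable. Then $G$ is irreducible, and its Galois group contains that of the reduction. Both polynomials are considered over the respective fraction fields.
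- *Jordan's theorem* [17, Sec. 3.3]. A primitive subgroup of the symmetric group $S_D$ that contains a transposition equals $S_D$.

### A. A Chain of Quadratic Maps

Let $\mathbb F$ be an algebraically closed field of characteristic 3, and let $h_1,\dots,h_M$ be monic quadratics over $\mathbb F$. With indeterminates $a,y,v$, define
$$P_0=a,\qquad P_s=h_s(P_{s-1})+v,\qquad G=P_M-y.\tag{6}$$
For $s\ge1$, $P_s$ is monic of degree $2^{s-1}$ in $v$. The polynomial $G$ is irreducible because it is linear in $y$ with constant coefficient $-1$. It is separable in $v$ because $3\nmid D$. We claim that its Galois group over $\mathbb F(a,y)$ is $S_D$. This is clear for $M=2$, so let $M\ge3$.

Suppose that the group is imprimitive. By Lüroth's theorem, the polynomial $P_M$ then decomposes over $\mathbb F(a)$ as $\phi(g(v))$, with monic polynomials $\phi$ and $g$ of degree at least 2. The degree of $\phi$ divides $D$ and is therefore even. Write $\phi=\phi_1^2+\phi_2$, with $\phi_1$ monic and $\deg\phi_2<\deg\phi_1$, and write $h_M(z)=(z+\alpha)^2+\beta$. Then
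$$\bigl(\phi_1(g)-P_{M-1}-\alpha\bigr)\bigl(\phi_1(g)+P_{M-1}+\alpha\bigr)=v+\beta-\phi_2(g).$$
The second factor has degree $D/2\ge2$, and the right side has smaller degree. Both sides must therefore vanish. But $\phi_2(g)=v+\beta$ contradicts $\deg g\ge2$. Hence the group is primitive.

To find a transposition, substitute
$$a=1/\varepsilon,\qquad v=a\tau-h_1(a),\qquad y=a^D(1+t),$$
and put $\tilde P_s=\varepsilon^{2^{s-1}}P_s$ for $s\ge1$. These polynomials lie in $\mathbb F[\varepsilon,\tau]$ and are monic in $\tau$. Modulo $\varepsilon$ we have $\varepsilon^2v\equiv-1$, and therefore
$$\tilde P_1=\tau,\qquad\tilde P_2\equiv\tau^2-1,\qquad\tilde P_s\equiv\tilde P_{s-1}^2\quad(s\ge3).$$
So $\varepsilon^DG$ reduces to the irreducible separable polynomial
$$H=(\tau^2-1)^{D/2}-1-t.$$
Its derivative in $\tau$ vanishes only at $0$ and $\pm1$. At $t=0$, it thus has the double root $0$ and $D-2$ simple roots. By Hensel's lemma, the simple roots lift to $\mathbb F[[t]]$. The other two roots satisfy $t=-(D/2)\tau^2+O(\tau^4)$. They have valuation $1/2$ and do not lie in $\mathbb F((t))$.

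The group of $H$ over $\mathbb F((t))$ is therefore generated by a transposition. This transposition belongs to the group of $H$ over $\mathbb F(t)$ and, by specialization, to the group of $G$. Jordan's theorem proves the claim.

*Lemma 4.1 (Galois group of a chain):* For every $M\ge2$, the polynomial $G$ in (6), viewed as a polynomial in $v$, has Galois group $S_D$ over $\mathbb F(a,y)$.

### B. Reduction of the Scenario Tree Modulo 3

We introduce coordinates
$$x=(3\xi_1,\ 1+9\xi_2,\ 9\xi_3,\dots,9\xi_{n_x}),\qquad u=3(z^1,\dots,z^{b-1}),$$
and abbreviate $z^0=\xi_1$ and $z^b=\xi_2$. Let $L^\circ$ and $V_N^\circ$ be the constant terms of the costs in these coordinates.

We say that a plant is of *chain type* if $\mathbb C$ has a valuation ring $\mathcal O$, with residue field $\mathbb F$ of characteristic 3, such that the left sides below have coefficients in $\mathcal O$ and reduce as indicated:
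$$\begin{aligned}f^\nu&\equiv(z^{\nu-1}+\alpha_\nu,\ z^\nu+\beta_\nu,\ 0,\dots,0),\qquad\nu\le b,\\(L-L^\circ)/18&\equiv0,\qquad\qquad(V_N-V_N^\circ)/18\equiv\xi_2-\xi_1^2.\end{aligned}\tag{7}$$
Here $f^\nu$ is expressed in the new coordinates, and $\alpha_\nu,\beta_\nu\in\mathbb F$. The field $\mathbb F$ is algebraically closed because $\mathbb C$ is. The condition does not involve $N$. For rational data it can be checked by arithmetic modulo 3, since every valuation of a subfield extends to $\mathbb C$.

For plant (4), the new coordinates give
$$f^1=(\xi_1/10,\ z^1),\qquad f^2=(z^1-1,\ (\xi_2-1)/10),$$
$$\frac{V_N-1}{18}=\xi_2+\frac{\xi_1^2}2+\frac{9\xi_2^2}2,\qquad\frac{L-3}{18}=3\,\frac{V_N-1}{18}+\frac32(z^1)^2.$$
Since $10\equiv1$ and $1/2\equiv-1$, this plant is of chain type.

In general, (7) with $\mathcal O$ replaced by the 3-adic integers defines an open subset of $\mathbb Q_3^d$. This subset is nonempty, as it contains the data $Q=0$, $R=0$, $Q_N=I$ with $f^\nu=(z^{\nu-1},z^\nu,0,\dots,0)$. By weak approximation, its rational points are dense in $\mathbb R^d$.

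The subset also contains a point whose coordinates are algebraically independent over $\mathbb Q$. If a real plant $\theta$ has algebraically independent entries, sending $\theta$ to this point embeds $\mathbb Q(\theta)$ in $\mathbb Q_3$. Pulling back the valuation and extending it to $\mathbb C$ shows that $\theta$ is of chain type. This proves the next lemma.

*Lemma 4.2 (Plants of chain type):* Plant (4), almost every plant, and a dense set of rational plants are of chain type.

Let us now fix a plant of chain type. Order the children in the principal tree by $\nu$, and number the leaves from left to right. Assign the input component $z^\nu$ of a node to the gap between the leaves below its children $\nu$ and $\nu+1$. Each of the $M-1$ gaps receives exactly one input. Denote the input after leaf $s$ by $z_s$, and put $z_0=\xi_1$ and $z_M=\xi_2$, where $\xi$ is the initial state.

By (7) and induction from the root, a node with leaves $s+1,\dots,s'$ has a reduced state whose first two components are $z_s$ and $z_{s'}$, up to additive constants. With $\gamma=NL^\circ+V_N^\circ$, we obtain
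$$\hat J_s:=(J_s-\gamma)/18\equiv z_s-h_s(z_{s-1}),\qquad s=1,\dots,M,\tag{8}$$
for certain monic quadratics $h_s$ over $\mathbb F$.

We eliminate the inputs with a resultant. The resultant of $M$ quadratic forms in $M$ variables is an integer polynomial in their coefficients. Over any algebraically closed field, it vanishes exactly when the forms have a nontrivial common zero. A linear substitution $T$ multiplies it by $(\det T)^{2^M}$ [18].

Homogenize the polynomials $\hat J_s-v$ with respect to $z_1,\dots,z_{M-1}$, and let $\hat\Phi\in\mathcal O[\xi,v]$ be their resultant. Its coefficients also lie in $\mathbb Q(\theta)$. Scaling the homogenizing variable shows that $\hat\Phi$ has weighted degree at most $2^M=2D$, where each $\xi_i$ has weight 1 and $v$ has weight 2. Thus $\deg_v\hat\Phi\le D$, and the coefficient of $v^D$ is a constant.

By (8), the reduced forms restrict at infinity to $0,-z_1^2,\dots,-z_{M-1}^2$, so they have no common zero there. Their affine equations are $z_s=h_s(z_{s-1})+v$. The reduction of $\hat\Phi$ therefore has the same zero set as $G$ in (6), with $a=\xi_1$ and $y=\xi_2$. By the Nullstellensatz it is a nonzero constant times a power of $G$, and the degree bound forces the exponent to be 1.

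In particular, the coefficient of $v^D$ in $\hat\Phi$ is a unit of $\mathcal O$. We divide by it and apply specialization to the integrally closed ring $\mathcal O[\xi]$. The additional indeterminates $\xi_3,\dots,\xi_{n_x}$ do not change the group of $G$. By Lemma 4.1, $\hat\Phi$ has Galois group $S_D$ over $\mathbb C(\xi)$.

Finally, the quadratic parts in $z$ of $\hat J_s-\hat J_1$, for $s=2,\dots,M$, have no nontrivial common complex zero. Such a zero could be scaled to have entries in $\mathcal O$ with one entry equal to 1, and would reduce to a nontrivial zero of $z_1^2,\dots,z_{M-1}^2$. For each fixed $x$, the system $J_1=\dots=J_M$ thus has no solution at infinity. It has finitely many solutions, and by Bézout's theorem at most $D$. In the original coordinates, our findings read as follows.

*Lemma 4.3 (Elimination of the inputs):* For a plant of chain type and any $N\ge1$, there is $\Phi\in\mathbb Q(\theta)[x,v]$, monic of degree $D$ in $v$ and with Galois group $S_D$ over $\mathbb C(x)$, such that $J_1=\dots=J_M=v$ implies $\Phi(x,v)=0$. For each $x$, at most $D$ complex vectors $U$ satisfy $J_1=\dots=J_M$.

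### C. The Value and the Feedback Law

We call a plant *hard* if it is plant (4) or a plant of chain type in $\Omega$. We let $\mathsf X$ be the corresponding box or ball from Section III. By Lemma 4.2, almost all plants in $\Omega$ are hard, and so is a dense set of its rational members. For a hard plant, (3) gives $\Phi(x,V_0(x))=0$ on $\mathsf X$.

Let $\mathbb K_0\subset\mathbb R$ be a countable field containing the plant data. Let $x\in\mathsf X$ have algebraically independent coordinates over $\mathbb K_0$, as almost every $x$ does, and put $\mathbb K=\mathbb K_0(x)$. Then $\Phi(x,\cdot)$ has Galois group $S_D$ over $\mathbb K$, so $V_0(x)$ has degree $D$.

For the inputs $U$ in (3), the field $\mathbb K(U)$ contains $V_0(x)$ and has degree at most $D$ by Lemma 4.3. Hence
$$\mathbb K\subseteq\mathbb K(u^*(x))\subseteq\mathbb K(U)=\mathbb K(V_0(x)).$$
We have $V_0(x)=L(x,u^*)+V_1(f^1(x,u^*))$, and the successor is balanced for horizon $N-1$. By Lemma 4.3 for that horizon, or directly if $N=1$, the degree of $V_0(x)$ over $\mathbb K(u^*)$ is at most $2^{M/b-1}<D$. Thus $\mathbb K(u^*)\ne\mathbb K$. As $S_D$ is primitive, no field lies strictly between $\mathbb K$ and $\mathbb K(V_0(x))$. We have arrived at our first main result.

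*Theorem 4.4 (Degree of min–max MPC):* For every hard plant and every $N\ge1$, the function $V_0$ is algebraic on $\mathsf X$ of degree exactly
$$D=2^{(n_u+1)^N-1},$$
with Galois group $S_D$ over $\mathbb C(x)$. For $x$ and $\mathbb K$ as above, $u^*(x)$ and $V_0(x)$ generate the same extension of $\mathbb K$. It has degree $D$, and its Galois closure has group $S_D$.

For plant (4) and $N=1$, the law on $\mathsf X$ is
$$u^*(x)=\tfrac14\Bigl(\sqrt{25-(x_1^2-x_2^2)/50}-3\Bigr).$$
For $N=2$ it has degree 8 and cannot be expressed by radicals. For $N=6$ its degree is $2^{63}$.

## V. Size of Exact Formulations and Decompositions

Fix a plant and a horizon. A *finite scheme* is a program with input $x$ and finitely many arbitrary real constants that stops after finitely many steps. The number of steps need not be bounded. A step is one of the following:

- an arithmetic operation, a comparison, or the extraction of a real radical;
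- a call to a solver for a problem
$$\min_y g_0(y)\quad\text{subject to}\quad g_i(y)\le0,\quad i=1,\dots,l,\tag{9}$$
where the $g_i$ have degree at most 2 and previously computed coefficients.

Problem (9) may be nonconvex, and any number of its variables may be declared integer. If the minimum is attained, the solver returns the optimal value, together with the minimizer if that is unique. Otherwise it reports that there is no minimum. A call has *size* $(n,m)$ if it has $n$ continuous variables and $m$ nonaffine constraints.

A single QCQP formulation whose coefficients are rational functions of $x$ is a finite scheme. So is a finitely terminating decomposition method built from these steps. Linear programs and convex QPs of any size need no call, since pivoting solves them.

We first bound the degree of the numbers that a call can return. We use the following result [10, Proposition 2.1 and Theorem 2.2]. Take a generic quadratic objective in $n$ variables, with $i$ generic quadratic and $j$ generic affine equality constraints. If $i+j\le n$, the constraint gradients are independent at every feasible point, and there are $2^i\binom{n-j}i$ complex Karush–Kuhn–Tucker (KKT) points. If $i+j>n$, there are no feasible points. Accordingly, we put
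$$\Delta(n,m)=\max_{0\le i\le\min\{m,n\}}2^i\binom ni\le\min\{3^n,(2n)^m\}\qquad(n\ge1).$$
Calls need not be generic, so we adapt the perturbation argument of [10].

Let the data of (9) lie in a countable field $\mathbb K\subset\mathbb R$, and let $y^\circ$ be a minimizer. Fix the integer variables at their values in $y^\circ$, and add the constraints of a rational box around $y^\circ$. Replace each $g_i$ by $g_i+\varepsilon e_i$, where $e_i$ is a rational polynomial that is affine for affine constraints and quadratic otherwise. We choose the $e_i$ so that $e_i(y^\circ)<0$ for $i\ge1$, and so that the problem with $\varepsilon=1$ is generic for every active set. Genericity is a Zariski open condition, so it then holds for all but finitely many $\varepsilon$.

For small $\varepsilon>0$, the feasible sets contain $y^\circ$ and are uniformly bounded. Take $\varepsilon\downarrow0$ through numbers transcendental over $\mathbb K$. Along a subsequence, minimizers $y_\varepsilon$ have a common active set and converge to a minimizer $\bar y$ of (9).

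Let $\lambda$ be a linear form over $\mathbb K$. Form the product of the factors $T-\lambda(y)$ over all complex KKT points $y$ of that active set. This polynomial in $T$ has coefficients in $\mathbb K(\varepsilon)$ and degree at most $\Delta(n,m)$. Its coefficients are the same rational functions for all our $\varepsilon$, because these numbers are conjugate under automorphisms of $\mathbb C$ fixing $\mathbb K$. Clearing denominators and cancelling powers of $\varepsilon$ gives a polynomial $\Pi$ over $\mathbb K$ with
$$\Pi(\varepsilon,\lambda(y_\varepsilon))=0,\qquad\Pi(0,\cdot)\ne0.$$
In the limit, $\Pi(0,\lambda(\bar y))=0$. Thus every $\lambda(\bar y)$ has degree at most $\Delta(n,m)$, and the primitive element theorem gives the same bound for $\mathbb K(\bar y)$. This field contains everything that the solver returns.

*Lemma 5.1 (Degree of one call):* If a call of size $(n,m)$ has data in a countable field $\mathbb K\subset\mathbb R$, its output lies in an extension of $\mathbb K$ of degree at most $\Delta(n,m)$.

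Now take a hard plant and let $M\ge4$, so that $D\ge8$. Suppose that a scheme computes $V_0$ or $u^*$ on a subset of $\mathsf X$ of positive measure. Include its constants in $\mathbb K_0$, and choose $x$ in this subset as in Theorem 4.4. The run on $x$ generates a finite tower of fields above $\mathbb K=\mathbb K_0(x)$.

Assume that every call has $\Delta(n,m)<D$. We show that the Galois group of $\Phi(x,\cdot)$ contains the alternating group $\mathrm{Alt}_D$ over each field of the tower. This is true over $\mathbb K$.

- A radical lies in a solvable Galois extension. Passing to that extension replaces the group by a normal subgroup with solvable quotient, which still contains the simple nonabelian group $\mathrm{Alt}_D$.
- By Lemma 5.1, a call replaces the group by a subgroup of index less than $D$. The group $\mathrm{Alt}_D$ has no proper subgroup of such an index, since the action on cosets would embed it in $S_{D-1}$. So the new group again contains $\mathrm{Alt}_D$.

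Hence $\Phi(x,\cdot)$ has no root in the last field. That field contains neither $V_0(x)$ nor, by Theorem 4.4, all components of $u^*(x)$. This is a contradiction, so some call has $\Delta(n,m)\ge D$.

For $n_f=b$, problem (2) gives a matching upper bound of $M$ variables. For larger $n_f$, we obtain the same bound by a standard use of Helly's theorem [19]. Let $\mathcal T_0$ consist of the one-node tree. Let $\mathcal T_h$ consist of all unions of $b$ subtrees, each formed by one edge at the root followed by a member of $\mathcal T_{h-1}$. By induction, a member of $\mathcal T_h$ has at most $(b^h-1)/n_u$ parent nodes.

Write $V^T$ for the convex value function of (2) restricted to a tree $T$. We claim that $V_{N-h}=\max_{T\in\mathcal T_h}V^T$. The inequality $\ge$ is clear. Assume the claim for $h-1$, and let $\gamma<V_{N-h}(x)$. The finitely many convex sets
$$\{u:\ L(x,u)+V^T(f^\nu(x,u))\le\gamma\},\qquad\nu\le n_f,\quad T\in\mathcal T_{h-1},$$
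have empty intersection in $\mathbb R^{n_u}$. By Helly's theorem, so do some $b$ of them. The corresponding member of $\mathcal T_h$ has value above $\gamma$, which proves the claim.

Thus $V_0(x)$ is the largest of finitely many optimal values of convex QCQPs with at most $M$ variables. For a maximizing tree, an optimal solution of (2) restricts to an optimal solution of the smaller problem. Its root input is unique because $R\succ0$, and so equals $u^*(x)$. Further calls that minimize each component over the optimal set return this input. Altogether, we have proved our second main result.

*Theorem 5.2 (Size of exact solution schemes):* Consider a hard plant, and let $M=(n_u+1)^N\ge4$. Every finite scheme that computes $V_0$ or $u^*$ on a subset of $\mathsf X$ of positive measure makes a call of size $(n,m)$ with
$$n\ge\frac{M-1}{\log_23}>0.63\,(M-1),\qquad m\ge\frac{M-1}{\log_2(2n)}.$$
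Conversely, for every plant, both $V_0$ and $u^*$ are computed at all states by a finite scheme whose calls are convex and have at most $M$ variables.

The lower bound also applies to conic formulations with attained optimum. A second-order cone program is of the form (9). A semidefinite program in standard form with an $r\times r$ matrix variable becomes an instance of (9) when that variable is written as $YY^T$ with $Y$ triangular. An exact formulation of this kind therefore needs $r(r+1)/2>0.63\,(M-1)$.

## VI. Purely Additive Disturbances

Uncertainty in $A$ and $B$ is not needed for an exponential bound. To see this, we simulate plant (4) by a plant with additive disturbances. The controller proposes the next state of (4), and the disturbance acts as an exact penalty on a wrong proposal.

For $\zeta\in\mathbb R^4$, write $f^1(\zeta)=(\zeta_1/10,\ 3\zeta_3+\zeta_4)$ and $f^2(\zeta)=(\zeta_3-3\zeta_4,\ \zeta_2/10)$. These linear maps agree with (4) at $\zeta=(x,u,1)$. The new plant has state $(\zeta,w,g,e^1,e^2)\in\mathbb R^{10}$, input $a=(p,u)\in\mathbb R^2\times\mathbb R$, and dynamics
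$$\zeta^+=(a,1),\qquad w^+=\omega,\qquad g^+=w+\sigma,\qquad(e^\nu)^+=p-f^\nu(\zeta)+d^\nu.\tag{10}$$
Its 16 disturbance vertices are given by $\omega=\pm1$ and
$$(\sigma,d^1,d^2)\in\bigl(\{-1\}\times\{\pm\rho\}^2\times\{0\}\bigr)\cup\bigl(\{1\}\times\{0\}\times\{\pm\rho\}^2\bigr),$$
where $\rho$ is a large integer. With $\ell=w^2+\rho g^2+\frac1{10}(|e^1|^2+|e^2|^2)$, we use horizon $N+1$ and the costs
$$\tilde L=\ell+\tfrac52|\zeta|^2-\tfrac1{10}|f^1(\zeta)-f^2(\zeta)|^2+\tfrac12|a|^2,\qquad\tilde V_{N+1}=\ell+\tfrac12|\zeta|^2.$$
They are positive definite, because $|f^1(\zeta)-f^2(\zeta)|^2\le10.01|\zeta|^2$.

Let $\mathsf Z=[-4,4]^2\times[0,2/3]$, and consider states with $\zeta\in\mathsf Z\times\{1\}$ and $w=\pm1$. Put $(y,y')=(f^1(\zeta),f^2(\zeta))$ if $w=-1$, and exchange the two if $w=1$. We show by backward induction that on these states
$$\tilde V_k=\ell+\tfrac52|\zeta|^2+V_k(y)+\text{const},\qquad0\le k\le N,\tag{11}$$
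where $V_k$ belongs to plant (4).

For $a\in\mathsf Z$, the part of the Bellman objective that depends on $a$ is
$$H_k(a)+\tfrac1{10}\bigl(|p-y|^2+|p-y'|^2\bigr)+\max\bigl\{4\rho+\tfrac\rho5\|p-y\|_1,\ \tfrac\rho5\|p-y'\|_1\bigr\}.$$
Here $H_k(a)=3|a|^2+\max_\nu V_{k+1}(f^\nu(p,u))$ for $k<N$, by the induction hypothesis. For $k=N$ we have $H_N(a)=|a|^2$, and the expression is valid for all $u$.

The first entry of the maximum dominates, since $\|p-y'\|_1\le16$. By Lemma 3.1, the terms before the maximum have a Lipschitz constant in $p$, for the $1$-norm, that is independent of $k$, $N$ and $\rho$. We choose $\rho/5$ larger than this constant. The minimum is then attained at $p=y$. The input $u$ is optimal for (4) at $y$ if $k<N$, and is zero if $k=N$.

This point is interior to the region where the expression is valid, so it is a global minimizer by convexity. The term $\frac1{10}|y-y'|^2$ cancels against the stage cost, and (11) follows.

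At $k=0$, the optimal input is $(y,u^*(y))$. Every $y\in[-0.4,0.4]\times[1,3]$ arises from $w=-1$ and $\zeta=(10y_1,0,(y_2-1)/3,1)$. A finite scheme for (10) thus yields one for (4) on a set of positive measure, and Theorem 5.2 applies.

*Corollary 6.1 (Additive disturbances):* There is an unconstrained rational plant with known $A$ and $B$, additive polytopic disturbances and positive definite weights with the following property. For $N\ge2$, every finite scheme that computes its value or its MPC law for horizon $N+1$ at all states makes a call with more than $0.63\,(2^N-1)$ continuous variables.

## VII. Conclusion

For an explicit plant and for almost all plants in an open set, we have shown that closed-loop min–max MPC with quadratic costs has algebraic degree $2^{(n_u+1)^N-1}$ and the full symmetric Galois group on a fixed region (Theorem 4.4). On these plants, exact solution by a finite scheme needs a QCQP with a number of variables of order $(n_u+1)^N$, and this order suffices (Theorem 5.2). When $n_f=n_u+1$, the condensed scenario tree formulation is therefore optimal in the worst case, up to a factor that tends to $\log_23<1.6$. The finite decomposition into small problems that is available for piecewise affine costs has no general counterpart for quadratic costs.

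These results do not limit methods that stop at a positive tolerance, and particular plants may have much simpler solutions. The best constant in Theorem 5.2 and the case of a scalar state remain open.
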